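\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\bm{\omega}}
\newcommand{\e}{\bm{e}}
\newcommand{\w}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\n}{\bm{n}}

\title{\LARGE \bf Payload Offset Limits of a Quadrotor UAV Beyond Static Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the center of gravity of a quadrotor Unmanned Aerial Vehicle (UAV) with a heavy payload can overhang the rotor footprint if the UAV may not spin. A recent planar analysis allows no overhang. We use the 3D rigid-body model with bounded nonnegative thrusts, no motor lag, and the payload in a symmetry plane of the rotor layout. If the roll axis deviates by at most $\eps<\pi/2$, the overhang is at most an explicit multiple of $\tan\eps$, and this bound is optimal over payload heights, inertias, and thrust limits. For a given UAV with thrust-to-weight ratio above two and a small attitude tolerance $\eps$, the answer depends on one discriminant. If it is negative, no overhang is possible. If it is positive, the largest overhang is $K\eps+o(\eps)$, with $K>0$ given in closed form. For sufficiently small rotor drag torque, the discriminant is positive for a payload above the UAV and negative for one below it. Finally, under further explicit inequalities, a small overhang can be flown with the payload exactly at rest.
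\end{abstract}

\section{INTRODUCTION}
Inspection tasks often require a multirotor UAV to hold a heavy instrument to one side, clear of its own rotors. Such a payload (\textit{PL}) moves the total center of gravity (\textit{CoG}) toward the edge of the rotor footprint, i.e., the convex hull of the rotor positions seen from above. A counterweight restores the balance but costs flight time. It is therefore useful to know the largest offset that can be flown without one.

The usual answer comes from static balance. Algebraic conditions for static hovering are given in \cite{michieletto}, and \cite{mochida} relates it geometrically to the positions of the \textit{CoG} and the rotors. Mueller and D'Andrea showed that much larger \textit{CoG} offsets can be flown by a vehicle that spins steadily about the vertical \cite{mueller}. Spinning, however, is not an option for an instrument that has to face its target.

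Doodeman et al.\ \cite{doodeman}, building on \cite{nguyen}, recently studied the zero dynamics that remain when the yaw angle and a point of interest (\textit{POI}) are held fixed. They proved Lyapunov stability for a \textit{POI} above the \textit{CoG}, both for a 3D model with \textit{POI} and \textit{PL} on the thrust axis and for a planar model with horizontal offsets. For the planar model they also derived a bound on the horizontal payload offset. This bound does not depend on the payload height, and it keeps the \textit{CoG} between the rotors. Since it comes from the equilibrium thrusts, it leaves open what can be gained by moving, in particular out of the plane.

This paper determines how far that bound can be improved for a rigid quadrotor whose payload lies in a symmetry plane of the rotor layout. We first bound the overhang in terms of the out-of-plane angle, and show that no better bound holds for all vehicles with the given rotor layout. We then fix a vehicle with thrust-to-weight ratio above two. Near hover, and unless an explicit discriminant vanishes, either the bound of \cite{doodeman} cannot be exceeded at all, or it can be exceeded in proportion to the attitude tolerance. We find the optimal constant of proportionality. For small rotor drag torque, the second case is that of a payload above the UAV. This gives a reason for mounting the payload on top that is independent of zero dynamics stability. We also construct flights with the \textit{CoG} outside the footprint in which the payload does not move.

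The underlying mechanism is classical: an oscillating torque is rectified by the quadratic terms of Euler's equations \cite{crouch,bullo}. Obstructions caused by a quadratic drift of fixed sign are also well known in controllability theory \cite{beauchard}, and our last construction uses the standard shooting method for reversible systems \cite{devaney}. To our knowledge, the offset limits, their optimal constants, and the flights with a motionless payload are new.

The model is introduced in Section~\ref{sec:pre}. Section~\ref{sec:any} treats arbitrary inertias, and Section~\ref{sec:near} treats a given UAV near hover. Section~\ref{sec:poi} keeps the \textit{POI} at rest. Sections~\ref{sec:ex} and~\ref{sec:con} contain examples and conclusions.

\section{PRELIMINARIES}\label{sec:pre}
Let $\e_1,\e_2,\e_3$ be the unit vectors, $S(\cdot)$ the cross-product matrix, and $x_+=\max(x,0)$. We write $m=m_{UAV}+m_{PL}$ and $\mu=m_{UAV}m_{PL}/m$. The body frame is centered at the center of gravity of the unloaded UAV. The payload is at $\bm r_{PL}=(0,y,z)$ with $y>0$, so the \textit{CoG} has horizontal offset $c=m_{PL}y/m$. As in \cite{doodeman}, the inertia about the \textit{CoG} is
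\begin{equation}\label{eq:H}
H=\operatorname{diag}(h_{11},h_{22},h_{33})+\mu S(\bm r_{PL})^\top S(\bm r_{PL}),
\end{equation}
with $h_{ii}>0$. Thus $H\e_1=H_{11}\e_1$ and $H_{23}=-\mu yz$.

Rotors $1,\dots,4$ have horizontal positions $(-d_x,d_r)$, $(d_x,d_r)$, $(-d_x,-d_r)$, $(d_x,-d_r)$, where $d_x,d_r>0$. They produce thrusts $f_i\in[0,F]$ along $\e_3$ and drag torques $\kappa f_1$, $-\kappa f_2$, $-\kappa f_3$, $\kappa f_4$, where $\kappa\ne0$ may have either sign. The \emph{overhang} is $\delta=c-d_r$. Define
\begin{gather*}
T=\textstyle\sum_i f_i,\quad N=f_3+f_4,\\
u=f_1-f_2,\quad v=f_3-f_4,\\
\bb=(0,d_x,\kappa),\quad \bar\bb=(0,d_x,-\kappa).
\end{gather*}
The torque about the \textit{CoG} is then
\begin{equation}\label{eq:tau}
\bm\tau=-D\e_1+u\bb+v\bar\bb,\qquad D=\delta T+2d_rN,
\end{equation}
and $(T,\bm\tau)$ determines the four thrusts uniquely. The position $\bm p$ of the \textit{CoG}, the attitude $R$, and the body rate $\om$ obey
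\begin{gather}
m\ddot{\bm p}=TR\e_3-mg\e_3,\label{eq:p}\\
\dot R=RS(\om),\qquad H\dot\om+\om\times H\om=\bm\tau.\label{eq:R}
\end{gather}
The $ZYX$ Euler angles of $R$ are $\varphi,\theta,\psi$.

Let $\chi=F/(mg)>1/4$, so that the thrust-to-weight ratio is $4\chi$. Each rotor of the planar model represents a pair with maximum thrust $2F$. The bound in \cite[Sec.~IV-B]{doodeman} therefore reads
\begin{equation}\label{eq:static}
c<c_0:=d_r\min(1,\,4\chi-1).
\end{equation}
At $c=c_0$, static hover is still possible, with two rotors at a thrust limit.

A \emph{flight} is a solution of \eqref{eq:p}--\eqref{eq:R} on $[0,\infty)$ with measurable $f_i\in[0,F]$ and bounded $\dot{\bm p}$ and $\om$. It is \emph{strict} if it is smooth and periodic, including the position, and $0<f_i<F$ at all times. Our upper bounds apply to all flights, whatever the controller. Our constructions give strict flights.

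We denote by $\av{\cdot}$ the limit of time averages over $[0,t_k]$. Here $t_k\to\infty$ is chosen so that the finitely many averages that we use converge. The derivative of a bounded Lipschitz function has average zero. In particular, \eqref{eq:p} gives
\begin{equation}\label{eq:T}
\av{T\e_3^\top R\e_3}=mg,\qquad \av T\ge mg.
\end{equation}
A function is \emph{antiperiodic} if a shift by half a period changes its sign. The next lemma reduces the construction of flights to the attitude equations.

\begin{lemma}\label{lem:close}
Let smooth periodic $R(s)$ and $f_i(s)>0$ satisfy \eqref{eq:tau} and \eqref{eq:R} in the time variable $s$, and let $\bm f=\av{TR\e_3}\ne0$. Put $\lambda=mg/|\bm f|$, and let $G$ be a smallest rotation that takes $\bm f/|\bm f|$ to $\e_3$. If $\lambda f_i<F$, then $GR(\sqrt\lambda\,t)$ and $\lambda f_i(\sqrt\lambda\,t)$ are the attitude and thrusts of a strict flight.
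\end{lemma}
\begin{proof}
The transformation preserves \eqref{eq:R}. It gives the right-hand side of \eqref{eq:p} zero mean, so \eqref{eq:p} has a periodic solution.
\end{proof}

\begin{remark}
Strict flights can be stabilized. Perturb the attitude to $e^{S(\bm\zeta)}R$ and linearize. The torque assigns $\ddot{\bm\zeta}$ freely, and the position error satisfies $m\ddot{\tilde{\bm p}}=\tilde TR\e_3+T\bm\zeta\times R\e_3$. Since $T>0$, the signals $\tilde{\bm p}$ and $\bm\zeta^\top R\e_3$ form a flat output, as in \cite{mellinger}, and the linearization is controllable. A periodic linear-quadratic regulator then gives local exponential stability, with the thrust limits inactive.
\end{remark}

\section{OFFSET LIMIT FOR QUADROTOR UAV WITH ARBITRARY INERTIA}\label{sec:any}
The planar model describes the motions with $R\e_1=\e_1$. We therefore measure the departure from it by the angle $\angle(R\e_1,\e_1)$, and leave the roll angle free.

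\begin{theorem}\label{th:any}
Fix the masses and $d_x,d_r,\kappa$, and let $0\le\eps<\pi/2$.
\begin{itemize}
\item[(i)] If a flight satisfies $\angle(R\e_1,\e_1)\le\eps$ at all times, then
\begin{equation*}
\delta\le|\bb|\tan\eps=\sqrt{d_x^2+\kappa^2}\,\tan\eps .
\end{equation*}
\item[(ii)] If $0<\delta<|\bb|\tan\eps$, then a strict flight with this property exists for some height $z$, some inertia $h_{11}=h_{22}=h_{33}=h>0$, and some thrust limit $F$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), let $\delta>0$. We have $D\ge\delta T$ and $|u|+|v|\le T$. Since $\bb$ and $\bar\bb$ have equal length and are orthogonal to $\e_1$,
\begin{equation*}
\tfrac{d}{dt}\,\e_1^\top RH\om=(R^\top\e_1)^\top\bm\tau\le(|\bb|\sin\eps-\delta\cos\eps)\,T.
\end{equation*}
The left-hand side has average zero, and $\av T>0$. This proves (i).

For (ii), consider a unit vector $\n=(0,n_2,n_3)$ with $n_2>0$. Put $\n_\perp=\e_1\times\n$ and write $\bb=b_\parallel\n+b_\perp\n_\perp$. As $\kappa\neq0$, one such $\n$ is orthogonal to $\bb$. Turning it slightly, we obtain
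\begin{equation*}
b_\parallel b_\perp<0,\qquad \eps_1:=\arctan(\delta/|b_\perp|)<\eps .
\end{equation*}
Choose $z$ so that $\bm r_{PL}$ is parallel to $\n$.

Rounding the corners of a triangular wave gives a smooth nonconstant antiperiodic $X(s)$ with $|X|<\eps$ and $XX''\le0$, such that $|X|>\eps_1$ wherever $X''\ne0$. Take
\begin{equation*}
u=X''/b_\parallel,\quad v=0,\quad T=N+\sqrt{u^2+\eta^2},
\end{equation*}
where $\eta>0$ and the constant $N$ is defined by
\begin{multline}\label{eq:N}
(\delta+2d_r)N\av{\cos X}\\
=\av{b_\perp u\sin X-\delta\sqrt{u^2+\eta^2}\cos X}.
\end{multline}
Wherever $u\ne0$, we have $b_\perp u\sin X=|b_\perp u\sin X|>\delta|u|\cos X$. Hence $N>0$ for small $\eta$, and all four thrusts are positive. Let $\bm\tau_0$ be their torque and $R_0=e^{XS(\n)}$. Then
\begin{align*}
R_0\bm\tau_0=X''\n&+(b_\perp u\sin X-D\cos X)\e_1\\
&+(b_\perp u\cos X+D\sin X)\n_\perp .
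\end{align*}
The coefficient of $\e_1$ has zero mean by \eqref{eq:N}, and that of $\n_\perp$ is antiperiodic. So there is a periodic $\bm Z(s)\perp\n$ with
\begin{equation*}
X''\n+\mu|\bm r_{PL}|^2\bm Z''=R_0\bm\tau_0 .
\end{equation*}

Now set $R=e^{hS(\bm Z)}R_0$ and let $h\to0$. By \eqref{eq:H}, $H=hI_3+\mu|\bm r_{PL}|^2(I_3-\n\n^\top)$. With remainders in the $C^1$ norm,
\begin{align*}
\om&=X'\n+hR_0^\top\bm Z'+O(h^2),\\
RH\om&=h\big(X'\n+\mu|\bm r_{PL}|^2\bm Z'\big)+O(h^2).
\end{align*}
Since $(RH\om)'=R\bm\tau$, this attitude motion requires $\bm\tau=h\bm\tau_0+O(h^2)$. With total thrust $hT$, the four thrusts that produce this torque exactly are positive for small $h$.

Apply Lemma~\ref{lem:close}, with $F$ large enough. The direction of $\bm f$ tends to that of $\av{TR_0\e_3}$. This vector has first component $n_2\av{T\sin X}=0$ and a positive third component. Thus $G$ tends to a rotation about $\e_1$, and $\angle(GR\e_1,\e_1)$ tends uniformly to $|X|<\eps$.
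\end{proof}

\begin{remark}
For $\eps=0$, part (i) shows that no planar motion, however violent, can sustain an overhang. In the flights of part (ii), rotors 1 and 2 take turns swinging past the \textit{CoG}, and each delivers most of its thrust while it is there.
\end{remark}

\section{OFFSET LIMIT FOR A GIVEN QUADROTOR UAV NEAR HOVER}\label{sec:near}
The vehicles in Theorem~\ref{th:any}(ii) are extreme. We now fix all parameters except $y$. Let $c^*(\eps)$ be the supremum of the offsets $c$ that admit a flight in which the rotation angle of $R$ never exceeds $\eps$. Static hover gives $c^*(\eps)\ge c_0$.

\subsection{Gyroscopic Torque}
The first row of Euler's equation in \eqref{eq:R} is
\begin{gather}
H_{11}\dot\omega_1=Q(\om)-D,\label{eq:roll}\\
Q(\om)=\omega_3(H\om)_2-\omega_2(H\om)_3.\nonumber
\end{gather}
The quadratic form $Q$ does not involve $\omega_1$. Every flight satisfies
\begin{equation}\label{eq:bal}
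\av D=\av{Q(\om)}.
\end{equation}
The difference $u$ between the two loaded rotors accelerates the body about the axis $\w=H^{-1}\bb$. With $\mathcal H=H_{22}H_{33}-H_{23}^2>0$,
\begin{equation}\label{eq:w}
\w=\mathcal H^{-1}\big(0,\;H_{33}d_x+\mu yz\kappa,\;H_{22}\kappa+\mu yzd_x\big).
\end{equation}
It follows that $Q(\w)=d_xw_3-\kappa w_2=\Delta/\mathcal H$, where
\begin{equation}\label{eq:Delta}
\Delta=\mu(d_xz-\kappa y)(d_xy+\kappa z)+(h_{22}-h_{33})\kappa d_x .
\end{equation}
As $\kappa\to0$, $\Delta\to\mu d_x^2yz$. For fixed $z\ne0$ and small $|\kappa|$, the discriminant $\Delta$ thus has the sign of the payload height.

\subsection{Input Limits}
By \eqref{eq:bal}, an overhang calls for a large mean square rate. This rate is limited by the attitude tolerance, by the peak thrust, and by the mean thrust, which has to match the weight. The following Landau-type inequality combines the three limits. For $0<\beta\le1$, let
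\begin{equation*}
\Phi(\beta)=\frac{2\beta(3-2\beta)}{3(2-\beta)}.
\end{equation*}

\begin{lemma}\label{lem:scalar}
If $X:[0,\infty)\to[-1,1]$ has a bounded Lipschitz derivative, then
\begin{equation*}
\av{X'^2}\le\Phi(\beta)+\big(\av{|X''|}-\beta\big)_++4\av{(|X''|-1)_+}.
\end{equation*}
Moreover, some antiperiodic $X$ of this kind has $X''\in\{0,\pm1\}$, $\av{|X''|}=\beta$, and $\av{X'^2}=\Phi(\beta)$.
\end{lemma}
\begin{proof}
Put $\sigma=\beta/(2-\beta)$, $A=2\sigma^2/3$, and $B=1-2\sigma/3-\sigma^2/3$. Then $0\le B\le1$ and $A+B\beta=\Phi(\beta)$.

Consider an interval between consecutive zeros of $X'$. On it, let $q=|X'|$, $V=\max q$, and $\mathcal E=\int(|q'|-1)_+$. Since $X$ is monotone there, $\int q\le2$. We claim that
\begin{equation}\label{eq:stroke}
\textstyle\int(q^2-A)\le B\int|q'|+4\mathcal E .
\end{equation}
This is clear if $V^2\le A$. In the other cases we use $1\ge|q'|-(|q'|-1)_+$.

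If $V\ge2$, then $2\ge\int q\ge V^2-V\mathcal E$. Hence $\mathcal E\ge V/2$, and $\int q^2\le2V\le4\mathcal E$.

If $\sqrt A<V<2$, write
\begin{gather*}
q^2-A=(V-A/V)\,q-P(q),\\
P(q)=(V-q)(q+A/V).
\end{gather*}
Here $0\le P\le V^2\le4$, so
\begin{equation*}
\textstyle\int P(q)\ge2\int_0^VP(q)\,dq-4\mathcal E=V^3/3+AV-4\mathcal E .
\end{equation*}
Therefore
\begin{equation*}
\int(q^2-A)\le2V\Big(1-\frac A2-\frac A{V^2}-\frac{V^2}6\Big)+4\mathcal E .
\end{equation*}
The bracket is at most $1-A/2-2\sqrt{A/6}=B$, and $2V\le\int|q'|$. This proves \eqref{eq:stroke}.

Sum \eqref{eq:stroke} over the intervals contained in $[0,t_k]$. There are at most two incomplete intervals, and each contributes at most $2\sup|X'|$ to $\int X'^2$. Dividing by $t_k$ gives the inequality.

For the last statement, let $X$ coast at speed $\sqrt{2\sigma}$ while $|X|\le1-\sigma$, and reverse with unit acceleration otherwise. It turns at $\pm1$. The reversals take the fraction $2\sigma/(1+\sigma)=\beta$ of the time, and $\av{X'^2}=2\sigma(1-2\beta/3)=\Phi(\beta)$.
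\end{proof}

\subsection{Largest Overhang}
Suppose that $\chi>1/2$, so that $c_0=d_r$. Define
\begin{equation}\label{eq:K}
\beta=\min\Big(\frac1\chi,\,2-\frac1\chi\Big),\qquad K=\chi\Phi(\beta)\frac{Q(\w)}{|\w|}.
\end{equation}
The factor $\chi\Phi(\beta)$ equals $\frac23(2\chi-1)(2-\chi)$ for $\chi\le1$ and $\frac23(3\chi-2)/(2\chi-1)$ for $\chi\ge1$. We can now state our main result.

\begin{theorem}\label{th:near}
Let $\chi>1/2$, and evaluate $\w$, $\Delta$, and $K$ at $c=d_r$.
\begin{itemize}
\item[(i)] If $\Delta<0$, then $c^*(\eps)=d_r$ for all sufficiently small $\eps$.
\item[(ii)] If $\Delta\ge0$, then $c^*(\eps)=d_r+K\eps+o(\eps)$ as $\eps\to0$. For $\Delta>0$, this remains true if only strict flights are allowed.
\item[(iii)] If $w_3\ne0$ and $\eps$ is sufficiently small, then every flight with rotation angle at most $\eps$ and $\psi\equiv0$ has $c\le d_r$.
\end{itemize}
\end{theorem}

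\begin{proof}
\emph{Step 1: the body moves mainly about $\w$.} Consider a flight with $\delta>0$ and $R=e^{S(\bm\xi)}$, $|\bm\xi|\le\eps$. By Theorem~\ref{th:any}, $\delta=O(\eps)$. So its $H$ and $\w$, which we use in Steps 1 and 2, are within $O(\eps)$ of their values at $c=d_r$. All implied constants are independent of $\eps$ and of the flight.

We have $\dot{\bm\xi}=M(\bm\xi)\om$, with $M$ smooth and $M(0)=I_3$. Since $|v|\le N\le D/(2d_r)$, \eqref{eq:tau} and \eqref{eq:R} give
\begin{equation}\label{eq:omdot}
\dot\om=u\w+O(D+|\om|^2).
\end{equation}
Let $E=\av{|\om|^2}$. By \eqref{eq:T} and \eqref{eq:bal}, $0<\delta mg\le\av D=O(E)$, so $E>0$. Let $\om_\perp$ be the part of $\om$ orthogonal to $\w$. Integrating by parts and using \eqref{eq:omdot},
\begin{equation}\label{eq:perp}
\begin{aligned}
\av{|\om_\perp|^2}&=\av{\dot{\bm\xi}^\top\om_\perp}+O(\eps E)\\
&=-\av{\bm\xi^\top\dot\om_\perp}+O(\eps E)=O(\eps E).
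\end{aligned}
\end{equation}
Inserting this in \eqref{eq:bal} and applying the Cauchy--Schwarz inequality to the cross term,
\begin{equation}\label{eq:key}
\delta mg\le\av D=\Big(\frac{Q(\w)}{|\w|^2}+O(\sqrt\eps)\Big)E.
\end{equation}
If $\Delta<0$, the right-hand side is negative for small $\eps$. This contradiction proves (i).

If $\psi\equiv0$, then $\omega_3=-\omega_2\tan\varphi=O(\eps|\om|)$. For $w_3\ne0$ and small $\eps$, this implies $|\om|=O(|\om_\perp|)$. Then \eqref{eq:perp} gives $E=O(\eps E)$, which contradicts $E>0$. This proves (iii).

\emph{Step 2: upper bound in (ii).} The torque is bounded, so
\begin{equation}\label{eq:E}
E=-\av{\bm\xi^\top\dot\om}+O(\eps E)=O(\eps)+O(\eps E).
\end{equation}
Hence $E$, $\av D$, and $\av N$ are $O(\eps)$. By \eqref{eq:T}, $\av T=mg+O(\eps^2)$. The thrust limits give
\begin{equation*}
|u|\le\min(T-N,\;2F-T+N)\le F,
\end{equation*}
and therefore $\av{|u|}\le\beta F+O(\eps)$.

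Let $x=\w^\top\bm\xi/|\w|$. Then $|x|\le\eps$, and \eqref{eq:perp} gives $\av{\dot x^2}=(1+O(\eps))E$. By \eqref{eq:omdot},
\begin{equation*}
\ddot x=|\w|u+O(\eps+D+|\om|^2),
\end{equation*}
where the remainder has mean absolute value $O(\eps)$. Apply Lemma~\ref{lem:scalar} to $x/\eps$ in the time variable $t\sqrt{|\w|F/\eps}$. This yields
\begin{equation*}
E\le\eps|\w|F\big(\Phi(\beta)+O(\eps)\big).
\end{equation*}
With \eqref{eq:key}, we obtain $\delta\le K\eps+O(\eps^{3/2})$. This settles $\Delta=0$, where $K=0$.

\emph{Step 3: construction for $\Delta>0$.} Fix $0<K'<K$. Rescale the extremal function of Lemma~\ref{lem:scalar} so that $|\w||X|\le1$ and $X''\in\{0,\pm F\}$. Then $\av{X'^2}=F\Phi(\beta)/|\w|$. Realize $X''=f_1-f_2$ by $(f_1,f_2)=(F,0)$ or $(0,F)$ during the reversals. While coasting, take $f_1=f_2=0$ if $\chi\ge1$, and $f_1=f_2=F$ otherwise. In both cases $\av{f_1+f_2}=mg$.

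Mollify $(X,f_1,f_2)$, and take a convex combination that puts a small weight on the constant triple $(0,\frac{mg}2,\frac{mg}2)$. We obtain smooth periodic functions with $X''=f_1-f_2$, $0<f_1,f_2<F$, $|\w||X|<1$, and
\begin{equation*}
\Lambda:=Q(\w)\av{X'^2}/(mg)>K'.
\end{equation*}
The sum $T=f_1+f_2$ has mean $mg$ and is invariant under a shift by half a period, so $\av{TX}=0$. By the definition of $\Lambda$, there is a periodic $Y$ with
\begin{equation*}
H_{11}Y''=Q(\w)X'^2-\Lambda T.
\end{equation*}
So far, all quantities are evaluated at $c=d_r$ and do not depend on $\eps$.

Now let $\delta=K'\eps$, let $\w_\eps=\w+O(\eps)$ be the corresponding value of $H^{-1}\bb$, and set
\begin{equation}\label{eq:ansatz}
R(s)=e^{S(\bm\xi)},\qquad\bm\xi=\eps X\w_\eps+\eps^2Y\e_1.
\end{equation}
The difference $\om-\bm\xi'$ is a smooth matrix function of $\bm\xi$ applied to $\bm\xi\times\bm\xi'$. It is therefore $O(\eps^3)$ in the $C^1$ norm. Using $H\w_\eps=\bb$ and $\w\times\bb=-Q(\w)\e_1$, the torque required by \eqref{eq:ansatz} is
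\begin{equation}\label{eq:req}
\begin{aligned}
\bm\tau/\eps&=X''\bb+\eps\big(H_{11}Y''-Q(\w)X'^2\big)\e_1+O(\eps^2)\\
&=X''\bb-\eps\Lambda T\e_1+O(\eps^2).
\end{aligned}
\end{equation}
Solving \eqref{eq:tau} exactly for the pair $(T,\bm\tau/\eps)$ gives
\begin{gather*}
u=X''+O(\eps^2),\qquad v=O(\eps^2),\\
2d_rN=(\Lambda-K')\eps T+O(\eps^2).
\end{gather*}
For small $\eps$ we have $N>|v|$, so rotors 3 and 4 have small positive thrusts. The thrusts of rotors 1 and 2 differ from $f_1,f_2$ by $O(\eps)$.

Multiply these four thrusts by $\eps$ and apply Lemma~\ref{lem:close}. Since $\av{TX}=0$, we have $\bm f/\eps=mg\e_3+O(\eps^2)$. Hence $\lambda\eps=1+O(\eps^2)$ and $G=I_3+O(\eps^2)$. The result is a strict flight with overhang $K'\eps$. Its rotation angle is at most $\eps|\w|\max|X|+O(\eps^2)$, which is less than $\eps$ for small $\eps$. Letting $K'\to K$ completes the proof.
\end{proof}

\begin{remark}
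The zero dynamics in \cite{doodeman} have $\psi\equiv0$, and by \eqref{eq:w}, $w_3$ vanishes for at most two heights $z$. Apart from these heights, part (iii) shows that small motions of those zero dynamics cannot sustain an overhang in 3D either. Some freedom in the heading is needed, although an arbitrarily small amount suffices when $\Delta>0$.
\end{remark}

\subsection{Weaker Rotors}
For $\chi<1/2$, the bound \eqref{eq:static} is set by the saturation of rotors 1 and 2, and the oscillation has to come from rotors 3 and 4. Let $\bar\w=H^{-1}\bar\bb$. Then $Q(\bar\w)=\bar\Delta/\mathcal H$, where $\bar\Delta$ is \eqref{eq:Delta} with $\kappa$ replaced by $-\kappa$.

\begin{theorem}\label{th:weak}
Let $1/4<\chi<1/2$, and evaluate $\bar\Delta$ at $c=c_0$. As $\eps\to0$, the gain $c^*(\eps)-c_0$ is $\Theta(\eps)$ if $\bar\Delta>0$, and $O(\eps^{3/2})$ otherwise.
\end{theorem}
\begin{proof}
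Let $U=2F-f_1-f_2\ge|u|$. Since $(c_0+d_r)mg=4d_rF$, \eqref{eq:tau} becomes
\begin{equation}\label{eq:DU}
D=(c+d_r)T-(c_0+d_r)mg+2d_rU.
\end{equation}
Consider a flight with $c>c_0$ and rotation angle at most $\eps$. Theorem~\ref{th:any} bounds $c$, so \eqref{eq:E} again gives $E=O(\eps)$. By \eqref{eq:T} and \eqref{eq:bal},
\begin{equation*}
(c-c_0)mg+2d_r\av U\le\av{Q(\om)}=O(\eps).
\end{equation*}
Thus $c-c_0$ and $\av{|u|}$ are $O(\eps)$. The component of $\om$ orthogonal to both $\e_1$ and $\bar\w$ has derivative $O(|u|+|\om|^2)$. Integrating by parts as in \eqref{eq:perp}, its mean square is $O(\eps^2)$. Since $Q$ does not involve $\omega_1$,
\begin{equation*}
\av{Q(\om)}\le O(\eps)\,\bar\Delta_++O(\eps^{3/2}).
\end{equation*}
This proves both upper bounds.

If $\bar\Delta>0$, use \eqref{eq:ansatz} with $\bar\w$ in place of $\w$ and with $T=mg$. For $X$, take a fixed nonzero sinusoid with $|\bar\w||X|<1$ and $|X''|<\min(mg-2F,\,4F-mg)$. Define $\Lambda>0$ and $Y$ as before, and let $c=c_0+\Lambda\eps/2$. Then \eqref{eq:req} holds with $\bar\bb$ in place of $\bb$. By \eqref{eq:tau} and \eqref{eq:DU},
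\begin{gather*}
u=O(\eps^2),\qquad v=X''+O(\eps^2),\\
2d_rU=\Lambda\eps mg/2+O(\eps^2).
\end{gather*}
So $f_1$ and $f_2$ lie below $F$ by a margin of order $\eps$, and $f_{3,4}=(mg-2F\pm X'')/2+O(\eps)$ lie in $(0,F)$. The $O(\eps^2)$ corrections of Lemma~\ref{lem:close} preserve these inequalities and the attitude bound.
\end{proof}

\section{OVERHANG WITH THE POINT OF INTEREST AT REST}\label{sec:poi}
The flights above may shake the instrument. In this section, we keep a \textit{POI} exactly at rest, as in \cite{doodeman}, but let the heading oscillate. The \textit{POI} is either the payload or a fixed point of the airframe in the plane $x=0$. Its position relative to the \textit{CoG} is $\hat{\bm r}=(0,\rho,\alpha)$.

Let $\bm\gamma=R^\top\e_3$. For $\bm p=-R\hat{\bm r}$, equation \eqref{eq:p} is equivalent to
\begin{equation}\label{eq:rest}
\dot\om\times\hat{\bm r}+\om\times(\om\times\hat{\bm r})=g\bm\gamma-(T/m)\e_3.
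\end{equation}
The third row defines $T$. Assume $w_2\ne0$, and put
\begin{equation*}
j=w_3/w_2,\qquad \ell=\alpha-j\rho .
\end{equation*}
Thus $\ell$ is the height of the \textit{POI} above the line through the \textit{CoG} with direction $\w$. We use the remaining input to impose $\omega_3=j\omega_2$. The first two rows of \eqref{eq:rest}, together with $\dot{\bm\gamma}=\bm\gamma\times\om$, then give the zero dynamics
\begin{equation}\label{eq:zd}
\begin{aligned}
\ell\dot\omega_2&=g\gamma_1-(\rho+j\alpha)\omega_1\omega_2,\\
\alpha\dot\omega_1&=-g\gamma_2+j\ell\omega_2^2-\rho\omega_1^2,\\
\dot\gamma_1&=(j\gamma_2-\gamma_3)\omega_2,\\
\dot\gamma_2&=\gamma_3\omega_1-j\gamma_1\omega_2,
\end{aligned}
\end{equation}
where $\gamma_3=(1-\gamma_1^2-\gamma_2^2)^{1/2}$. Finally, define
\begin{equation*}
Q_0=\frac{Q(\w)}{w_2^2},\qquad J=\frac{3H_{11}j\ell}{4\alpha-\ell}.
\end{equation*}

\begin{theorem}\label{th:poi}
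Let $\chi>1/2$. Suppose that, at $c=d_r$, we have $w_2\ne0$ and
\begin{equation}\label{eq:cond}
0<\ell<4\alpha,\qquad 0<J<Q_0.
\end{equation}
Then every sufficiently small overhang $\delta>0$ admits a strict flight in which the \textit{POI} is at rest and the rotation angle of $R$ is $O(\sqrt\delta)$. Its period tends to $2\pi\sqrt{\ell/g}$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Substitute $(\gamma_1,\omega_2)=a(\tilde\gamma_1,\tilde\omega_2)$ and $(\gamma_2,\omega_1)=a^2(\tilde\gamma_2,\tilde\omega_1)$ in \eqref{eq:zd}. The resulting system is smooth in $(a,\delta)$ near $(0,0)$, where it reads
\begin{align*}
\ell\dot{\tilde\omega}_2&=g\tilde\gamma_1,&\alpha\dot{\tilde\omega}_1&=-g\tilde\gamma_2+j\ell\tilde\omega_2^2,\\
\dot{\tilde\gamma}_1&=-\tilde\omega_2,&\dot{\tilde\gamma}_2&=\tilde\omega_1-j\tilde\gamma_1\tilde\omega_2 .
\end{align*}
Start from $\tilde\gamma_1=1$ and $\tilde\omega_1=\tilde\omega_2=0$. With $\nu=\sqrt{g/\ell}$, we obtain $\tilde\gamma_1=\cos\nu t$, $\tilde\omega_2=\nu\sin\nu t$, and
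\begin{equation*}
\alpha\ddot{\tilde\omega}_1+g\tilde\omega_1=\tfrac32jg\nu\sin2\nu t.
\end{equation*}
For one value of $\tilde\gamma_2(0)$, the solution is
\begin{equation}\label{eq:om1}
\tilde\omega_1=-\frac{3j\ell\nu}{2(4\alpha-\ell)}\sin2\nu t .
\end{equation}
It satisfies $\tilde\gamma_1(t_1)=\tilde\omega_1(t_1)=0$ at $t_1=\pi/(2\nu)$. The Jacobian of these two conditions with respect to $(t_1,\tilde\gamma_2(0))$ is triangular. Its diagonal entries are $-\nu$ and $-\sqrt{g/\alpha}\,\sin\big(\frac\pi2\sqrt{\ell/\alpha}\big)$, which are nonzero by \eqref{eq:cond}. By the implicit function theorem, both conditions can be met for all small $(a,\delta)$.

System \eqref{eq:zd} is invariant under time reversal combined with a sign change of $(\gamma_1,\omega_1)$. Reflecting the solution about $t_1$ therefore gives $\om(2t_1)=0$. The system is also invariant under time reversal combined with a sign change of $\om$. Hence $\om$ is odd about both $0$ and $2t_1$. Choose $R(0)=I_3+O(a)$ with $R(0)^\top\e_3=\bm\gamma(0)$, and solve $\dot R=RS(\om)$. Then $R^\top\e_3=\bm\gamma$ at all times, and $R$ is even about both instants. So $R$ has period $4t_1$, and $R=I_3+O(a)$ throughout.

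It remains to check the thrusts. By \eqref{eq:rest}, $T=mg+O(a^2)$. Since $\om=\omega_1\e_1+(\omega_2/w_2)\w$, Euler's equation requires
\begin{equation*}
\bm\tau=(H_{11}\dot\omega_1-Q_0\omega_2^2)\e_1+(\dot\omega_2/w_2)\bb+O(|\omega_1\omega_2|).
\end{equation*}
Thus $u=O(a)$ and $v=O(a^3)$. By \eqref{eq:roll} and \eqref{eq:om1}, uniformly over one period as $(a,\delta)\to0$,
\begin{equation*}
D=a^2\nu^2\big(J\cos^2\nu t+(Q_0-J)\sin^2\nu t+o(1)\big).
\end{equation*}
By \eqref{eq:cond}, there is a constant $k>0$ such that $D\ge2ka^2T$ for all small $(a,\delta)$. Take $a=\sqrt{\delta/k}$. Then $2d_rN=D-\delta T\ge ka^2T$, so $N>|v|$ for small $\delta$. Consequently, $f_3$ and $f_4$ are positive and $O(a^2)$. Also, $f_{1,2}=mg/2+O(a)$ lie in $(0,F)$.
\end{proof}

\begin{corollary}
Let $\chi>1/2$, and let the \textit{POI} be the payload, with $z>0$. Suppose that $h_{22}\ge\max(h_{11},h_{33})$, or that $z$ is sufficiently large. Then Theorem~\ref{th:poi} applies for all sufficiently small $|\kappa|>0$.
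\end{corollary}
\begin{proof}
By continuity, it suffices to verify \eqref{eq:cond} at $\kappa=0$. We have $\hat{\bm r}=(m_{UAV}/m)\bm r_{PL}$. By \eqref{eq:w}, $w_2>0$, $j=\mu yz/H_{33}>0$, and $Q_0=j\mathcal H/H_{33}$. Moreover, $\ell=\alpha h_{33}/H_{33}\in(0,\alpha)$. Hence
\begin{equation*}
\frac J{Q_0}=\frac{3H_{33}}{4H_{33}-h_{33}}\cdot
\frac{h_{11}h_{33}+\mu h_{33}(y^2+z^2)}{h_{22}h_{33}+\mu(h_{22}y^2+h_{33}z^2)}.
\end{equation*}
The first factor is less than one and does not depend on $z$. The second is at most one if $h_{22}\ge\max(h_{11},h_{33})$, and it always tends to one as $z\to\infty$.
\end{proof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}
We evaluate the formulas above for the masses and inertias used in \cite{doodeman}: $m_{UAV}=22$~kg, $m_{PL}=6$~kg, $h_{11}=h_{22}=0.25$~kg\,m$^2$, and $h_{33}=0.14$~kg\,m$^2$. For the rotors, we choose $d_x=d_r=0.15$~m, $\kappa=0.015$~m, and $\chi=1$. The static bound \eqref{eq:static} then allows a payload offset of $0.7$~m at any height.

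\subsection{Payload below the UAV}
For $z=-0.7$~m, we find $\Delta\approx-0.051$~kg\,m$^4$. By Theorem~\ref{th:near}(i), no controller can exceed the static bound while keeping the attitude error sufficiently small.

\subsection{Payload above the UAV}
For $z=0.7$~m, we find $\Delta\approx0.052$~kg\,m$^4$, and $\w$ is parallel to $(0,\,2.681,\,2.566)$. Hence $K\approx0.062$~m/rad, compared with $|\bb|\approx0.151$~m in Theorem~\ref{th:any}. To first order, each degree of attitude tolerance allows $5$~mm of additional payload offset.

With the payload as \textit{POI}, we have $\alpha=0.55$~m, $\ell\approx0.024$~m, $J\approx0.15$~kg\,m$^2$, and $Q_0\approx0.30$~kg\,m$^2$, so \eqref{eq:cond} holds. For a small overhang, the payload can stay exactly at rest while the airframe sways at about $3.2$~Hz.

\section{CONCLUSION}\label{sec:con}
For a rigid quadrotor with its payload in a symmetry plane, the rotor footprint limits the \textit{CoG} in every planar flight, but not in every non-spinning 3D flight. We have found the optimal overhang bound over all vehicles with a given rotor layout. For each vehicle with thrust-to-weight ratio above two, we have also found the optimal first-order gain near hover. For small rotor drag torque, this gain is available to a payload above the UAV and not to one below it.

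The optimal constant for thrust-to-weight ratios of at most two remains open, as do offsets outside the symmetry plane. Motor lag is a further topic. It will matter most for the near-optimal flights of Theorem~\ref{th:near}, whose period is of order $\sqrt\eps$, whereas the flights of Theorem~\ref{th:poi} have bounded frequency.

\end{document}
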